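# A short proof of the empirical central limit theorem under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the multivariate empirical central limit theorem of Doukhan, Fermanian and Lang. One tail inequality, obtained by cutting a sum in two, yields both finite dimensional convergence and tightness. No Rosenthal inequality is needed. The proof also lowers the required decay exponent from $d+\sqrt{1+d^2}$ to $2$, in every dimension $d$. An application to the empirical copula process follows.

**Keywords:** Empirical process, weak dependence, tail inequality, copulas.

**AMS classification:** 60F17, 60E15, 62G30.

## 1. Introduction

This paper deals with the empirical process of a stationary sequence in $[0,1]^d$ that is weakly dependent in the sense of Doukhan and Louhichi [8]. Suppose that the dependence coefficients of the indicators of orthants are $O(r^{-a})$. Doukhan, Fermanian and Lang [7, Theorem 1] state a functional central limit theorem for $a>a_d^*:=d+\sqrt{1+d^2}$. The case $d=1$, $a>5/2$ goes back to [8]. Under strong mixing, Rio [13, Theorem 7.3] only needs $a>1$, whatever the dimension. For results under other dependence assumptions, see Dedecker and Prieur [6], Durieu and Tusche [10] and Dedecker *et al.* [5]. We know of no earlier proof of the theorem of [7] besides the original one.

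That proof expands moments of an order growing with $d$, sorts the multi-indices by their gaps, and solves the resulting recursion with Catalan numbers. It then establishes a multiparameter maximal inequality in the manner of Bickel and Wichura [2]. It also quotes a central limit theorem for dependent blocks.

Two observations replace these tools. First, if a sum is large, then either one of its halves is almost as large, or both halves are fairly large. Induction handles the first case. The variance and a single covariance bound handle the second. Next, if boxes are cut into halves of equal *probability*, only about $2^k$ boxes of probability $2^{-k}$ are needed, up to a power of $k$. A regular grid would have $2^{kd}$ cells, which is what calls for high moments.

Both ideas have precedents. The dichotomy is the one behind Hoffmann-Jørgensen's inequality [12] and Billingsley's fluctuation inequalities [3, §12]. The bound it gives is of Fuk–Nagaev type, as in [13, Chapter 6] for mixing sequences. Moment bounds for dependent sums are proved by induction on the length in Shao and Yu [14], Doukhan and Wintenberger [9] and Fleming-Vázquez [11]. Our family of boxes is the range tree of computational geometry (Bentley [1]), built on a measure instead of a point set. Rio's dimension-free result also rests on splitting orthants into few boxes, dyadic in his case.

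Section 2 states the dependence condition and the theorem. Section 3 gives the application to copulas. The proofs are in Section 4.

## 2. Definitions and main result

### 2.1. Weak dependence

Let $(\mathbf Y_i)_{i\in\mathbb Z}$ be a stationary sequence in $[0,1]^d$ with uniform marginal distributions, and let $\mu$ be the law of $\mathbf Y_0$. Inequalities between vectors are read coordinatewise. Lipschitz constants refer to the $\ell^1$ norm, and $\Lambda^{(1)}$ is the class of Lipschitz functions with values in $[-1,1]$.

**Definition 1** ([7, condition (9)]). *The indicators of $\mathbf Y$ are weakly dependent with coefficients $(\eta_r)_{r\ge1}$ if*

$$\Big|\operatorname{cov}\Big(f\big((\mathbf 1\{\mathbf Y_{i_l}\le \mathbf s_l\})_{l\le u}\big),\ g\big((\mathbf 1\{\mathbf Y_{j_l}\le \mathbf t_l\})_{l\le v}\big)\Big)\Big|\le (u\operatorname{Lip}f+v\operatorname{Lip}g)\,\eta_r \tag{1}$$

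*for all $i_1\le\dots\le i_u<j_1\le\dots\le j_v$ with $j_1-i_u=r$, all $\mathbf s_l,\mathbf t_l\in[0,1]^d$, and all $f,g\in\Lambda^{(1)}$ defined on $\mathbb R^u$ and $\mathbb R^v$.*

As in [7], a time index may be repeated.

### 2.2. Multivariate empirical central limit theorem

For a Borel set $A$ and a point $\mathbf t\in[0,1]^d$, put

$$B_n(A)=\frac1{\sqrt n}\sum_{i=1}^n\big(\mathbf 1\{\mathbf Y_i\in A\}-\mu(A)\big),\qquad B_n(\mathbf t)=B_n([\mathbf 0,\mathbf t]).$$

**Theorem 1.** *Assume that (1) holds with $\eta_r\le Mr^{-a}$, for some $M>0$ and $a>2$. Then $B_n$ converges in distribution, in $\ell^\infty([0,1]^d)$ and in the Skorohod space $(D([0,1]^d),d_S)$, to a centered Gaussian process $\mathbb B$ with continuous paths and covariance*

$$\operatorname{cov}(\mathbb B(\mathbf s),\mathbb B(\mathbf t))=\sum_{i\in\mathbb Z}\operatorname{cov}\big(\mathbf 1\{\mathbf Y_0\le\mathbf s\},\mathbf 1\{\mathbf Y_i\le\mathbf t\}\big). \tag{2}$$

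Since $a_d^*\ge1+\sqrt2>2$, this contains Theorem 1 of [7] for every $d\ge1$.

**Remark 1.** Lemma 4.2 of [7] requires an integer $p$ with $a>2p-1$ and $p(1-1/a)\ge d$. This forces $p\ge d+1$, so that argument, as written, needs $a>2d+1$. The proof below covers the remaining range $a_d^*<a\le 2d+1$ as well.

## 3. Application to copula processes

Let $(\mathbf X_i)_{i\in\mathbb Z}$ be stationary in $\mathbb R^d$, $d\ge2$, with continuous marginal cdfs $F_1,\dots,F_d$ and copula $C$. Set $\mathbf Y_i=(F_1(X_{i,1}),\dots,F_d(X_{i,d}))$. If $F_n$ and $F_{n,j}$ are the joint and marginal empirical cdfs of $\mathbf X_1,\dots,\mathbf X_n$, the empirical copula is

$$C_n(\mathbf u)=F_n\big(F_{n,1}^{-1}(u_1),\dots,F_{n,d}^{-1}(u_d)\big).$$

The sequence $\mathbf Y$ is called *$\eta$-dependent* when (1) holds, with coefficients tending to zero, for the vectors $\mathbf Y_i$ themselves in place of the indicators.

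**Theorem 2.** *Assume that $\mathbf Y$ is $\eta$-dependent with coefficients $O(r^{-a})$, $a>4$. Assume that each $\partial_jC$ exists and is continuous on $\{\mathbf u\in[0,1]^d:0<u_j<1\}$, and set it to $0$ elsewhere. Then $\sqrt n(C_n-C)$ converges in distribution in $\ell^\infty([0,1]^d)$ to*

$$\mathbb G(\mathbf u)=\mathbb B(\mathbf u)-\sum_{j=1}^d\partial_jC(\mathbf u)\,\mathbb B(1,\dots,1,u_j,1,\dots,1).$$

For $d\ge2$ we have $a_d^*>4$, so the rates allowed in Theorem 2 of [7] are included.

## 4. Proofs

### 4.1. Proof of Theorem 1

Decreasing $a$ if necessary, assume $2<a\le3$. Put

$$\gamma=2(a-1)/a,\qquad b=(1+a-\gamma)/2.$$

Then $1<\gamma<a-1$, and hence $1<b<2$.

We consider variables of the form

$$Z_i=\sum_{l=1}^m\alpha_l\big(\mathbf 1\{\mathbf Y_i\le\mathbf s_l\}-\mu([\mathbf 0,\mathbf s_l])\big),\qquad\text{with } |\alpha_l|\le1\text{ and }|Z_i|\le1.$$

For a finite set $I\subset\mathbb Z$, write $S_I=\sum_{i\in I}Z_i$. The letter $c$ denotes constants that depend only on $a,M,m,d$.

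Let $g,h:\mathbb R\to[-1,1]$ be $L$-Lipschitz. Then $g(S_I)$ is an $L$-Lipschitz function of $m|I|$ indicators. So (1) gives

$$|\operatorname{cov}(g(S_I),h(S_J))|\le mML\,(|I|+|J|)\,y^{-a}\qquad\text{if }\min J-\max I\ge y>0. \tag{3}$$

Taking $u=v=1$ and $f(z)=g(z)=\min(1,|z|)$ in (1), we also get $|\operatorname{cov}(Z_0,Z_r)|\le2m^2M|r|^{-a}$ for $r\ne0$, by bilinearity. Therefore

$$V:=\sum_{r\in\mathbb Z}|\operatorname{cov}(Z_0,Z_r)|\le c,\qquad \mathbb ES_I^2\le V|I|. \tag{4}$$

#### 4.1.1. A tail inequality

**Proposition 1.** *There is a constant $K=K(a,M,m)$ such that, for every interval $I$ of $n\ge1$ integers and every $x>0$,*

$$\mathbb P(|S_I|>x)\le K\,H(n,x),\qquad\text{where }H(n,x)=\frac{V^2n^2}{x^4}+\frac{n^b}{x^{1+a}}.$$

*Proof.* Since $b>1$, we can fix $\theta\in(0,1/2)$ such that $\rho:=2^{1-b}(1-2\theta)^{-4}<1$. Set

$$K=\frac{1+2mM}{(1-\rho)\,\theta^{4}},\qquad y=\theta x.$$

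If $x\ge n$, the probability is zero. If $y<1$, then $KH(n,x)\ge K\theta^4\ge1$. These two cases settle $n=1$. We proceed by induction on $n$, and may assume $1\le y<n/2$.

Remove $\lfloor y\rfloor\ge1$ consecutive integers from the middle of $I$. This leaves two nonempty intervals $I_1,I_2$, each of length at most $n/2$, with $\min I_2-\max I_1>y$. If $|S_I|>x$, then $|S_{I_1}|+|S_{I_2}|>x-y$. So either one of these two terms exceeds $x-2y$, or both exceed $y$.

By the induction hypothesis, and because $b\le2$ and $1+a\le4$, the first event has probability at most

$$2K\,H\big(n/2,(1-2\theta)x\big)\le\rho K\,H(n,x).$$

For the second event, use $h(z)=\min(1,z^2/y^2)$, which is $(2/y)$-Lipschitz. By (3) and (4), its probability is at most

$$\mathbb E\big[h(S_{I_1})h(S_{I_2})\big]\le\Big(\frac{Vn}{y^2}\Big)^2+\frac{2mMn}{y^{1+a}}\le(1-\rho)K\,H(n,x).$$

Adding the two bounds completes the induction. □

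With $x=\lambda\sqrt n$, the proposition reads

$$\mathbb P(|S_I|>\lambda\sqrt n)\le K\big(V^2\lambda^{-4}+n^{-\gamma/2}\lambda^{-1-a}\big). \tag{5}$$

#### 4.1.2. Finite dimensional distributions of $B_n$

Let $\sum_l|\alpha_l|\le1$, and put

$$W_n=\sum_l\alpha_lB_n(\mathbf s_l)=\frac{Z_1+\dots+Z_n}{\sqrt n},\qquad \sigma^2=\sum_{r\in\mathbb Z}\operatorname{cov}(Z_0,Z_r).$$

This is the variance prescribed by (2). By the Cramér–Wold device, it suffices to show that $W_n\to\mathcal N(0,\sigma^2)$.

For intervals $I$, summability of the covariances gives $\mathbb ES_I^2/|I|\to\sigma^2$ as $|I|\to\infty$. Since $1+a>3$, integrating (5) against $3\lambda^2\,d\lambda$ over $\lambda\ge1$ gives $\mathbb E|S_I|^3\le c|I|^{3/2}$.

We use Bernstein's blocking with a fixed number $k$ of blocks. For large $n$, let $q=\lfloor n^{1/3}\rfloor$. Choose successive intervals $I_1,\dots,I_k\subset\{1,\dots,n\}$ of length $\lfloor n/k\rfloor-q$, separated by gaps of $q$ integers. With $U_j=S_{I_j}/\sqrt n$, we have

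$$|W_n-(U_1+\dots+U_k)|\le k(q+1)/\sqrt n\to0.$$

Fix $\tau\in\mathbb R$. Apply (3) to sines and cosines, with $I=I_1\cup\dots\cup I_{j-1}$, $J=I_j$ and $L=|\tau|/\sqrt n$. Summing over $j$ gives

$$\Big|\mathbb Ee^{\mathrm i\tau(U_1+\dots+U_k)}-\prod_{j=1}^k\mathbb Ee^{\mathrm i\tau U_j}\Big|\le4kmM|\tau|\sqrt n\,q^{-a}\to0.$$

Now $\mathbb EU_j=0$, $\mathbb EU_j^2\to\sigma^2/k$ and $\mathbb E|U_j|^3\le ck^{-3/2}$. By Taylor's formula,

$$\limsup_n\big|\mathbb Ee^{\mathrm i\tau U_j}-e^{-\tau^2\sigma^2/(2k)}\big|\le c|\tau|^3k^{-3/2}+\tau^4\sigma^4k^{-2}.$$

All factors have modulus at most $1$, so these $k$ errors add up:

$$\limsup_n\big|\mathbb Ee^{\mathrm i\tau W_n}-e^{-\tau^2\sigma^2/2}\big|\le c|\tau|^3k^{-1/2}+\tau^4\sigma^4k^{-1}.$$

Letting $k\to\infty$ proves the convergence.

#### 4.1.3. Tightness of $B_n$

A *box* is a set $R=\prod_j(s_j,t_j]\subset(0,1]^d$. By inclusion–exclusion, $Z_i=\mathbf 1\{\mathbf Y_i\in R\}-\mu(R)$ has the form considered above, with $m=2^d$. Moreover,

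$$|\operatorname{cov}(Z_0,Z_r)|\le\min\big(\mu(R),\,c|r|^{-a}\big).$$

Splitting the sum in (4) at $|r|=\mu(R)^{-1/a}$ gives $V\le c\,\mu(R)^{1-1/a}=c\,\mu(R)^{\gamma/2}$. So (5) yields, for every box,

$$\mathbb P(|B_n(R)|>\lambda)\le c\,\lambda^{-4}\big(\mu(R)^\gamma+n^{-\gamma/2}\big),\qquad0<\lambda\le1. \tag{6}$$

*Boxes of equal probability.* Let $\mu(R)>0$ and $1\le j\le d$. The marginals of $\mu$ have no atoms, so there is a smallest $z$ for which the boxes

$$R^-=R\cap\{x_j\le z\},\qquad R^+=R\cap\{x_j>z\}$$

both have probability $\mu(R)/2$. We call this the *cut of $R$ in direction $j$*.

For $0\le j\le d$, let $\mathcal R_{j,k}$ be the family of boxes obtained from $(0,1]^d$ by $k$ successive cuts, keeping either half each time, in directions $j_1\ge\dots\ge j_k\ge j$. These deterministic families have the following properties.

- For $j\ge1$, we have $\mathcal R_{j,k}\subset\mathcal R_{j-1,k}$, and cutting a box of $\mathcal R_{j,k}$ in direction $j$ gives two boxes of $\mathcal R_{j,k+1}$.
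- $\mathcal R_{0,k}$ has at most $(k+1)^d2^k$ boxes, each of probability $2^{-k}$. Indeed, a monotone list of directions is determined by how often each direction occurs.
- $\mathcal R_{d,k}$ consists of the slabs $(0,1]^{d-1}\times((l-1)2^{-k},l2^{-k}]$, $1\le l\le2^k$, because the last marginal is uniform.

Let $Q_j(\mathbf t)=\{\mathbf x:x_1\le t_1,\dots,x_j\le t_j\}$, with $Q_0(\mathbf t)=\mathbb R^d$, and put

$$\Delta_{j,k}=\max_{R\in\mathcal R_{j,k}}\ \sup_{\mathbf t\in[0,1]^d}|B_n(R\cap Q_j(\mathbf t))|.$$

**Lemma 4.1.** *For $1\le j\le d$ and $k\ge0$,*

$$\Delta_{j,k}\le\Delta_{j,k+1}+\Delta_{j-1,k+1}, \tag{7}$$

$$\Delta_{j,k}\le\Delta_{0,k}+\sqrt n\,2^{-k}. \tag{8}$$

*Proof.* Cut $R\in\mathcal R_{j,k}$ in direction $j$, at level $z$. If $t_j\le z$, then $R\cap Q_j(\mathbf t)=R^-\cap Q_j(\mathbf t)$. Otherwise $R\cap Q_j(\mathbf t)$ is the disjoint union of $R^+\cap Q_j(\mathbf t)$ and $R^-\cap Q_{j-1}(\mathbf t)$. This gives (7). For (8), note that any Borel set $A\subset R$ satisfies

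$$-\sqrt n\,\mu(R)\le B_n(A)\le B_n(R)+\sqrt n\,\mu(R).\qquad\square$$

*Oscillation of the empirical process.* Since $\gamma>1$, we can fix $\beta\in(1/2,1)$ such that $\kappa:=2\beta^{-4}(2\beta)^{-\gamma}<1$. Let $N$ be the largest integer with $(2\beta)^N\le\sqrt n$. For $0\le k\le N$, both $2^{-k}$ and $n^{-1/2}$ are at most $(2\beta)^{-k}$. So (6) and a union bound give

$$\mathbb P(\Delta_{0,k}>\beta^k)\le c\,(k+1)^d\kappa^k.$$

Fix $\ell\ge1$, and take $n$ so large that $N\ge\ell$. Outside an event of probability at most

$$\pi_\ell:=c\sum_{k\ge\ell}(k+1)^d\kappa^k,$$

we have $\Delta_{0,k}\le\beta^k$ for all $\ell\le k\le N$. In that case,

$$\Delta_{j,k}\le3(1-\beta)^{-j}\beta^k\qquad(0\le j\le d,\ \ \ell\le k\le N). \tag{9}$$

This is clear for $j=0$. For $k=N$ it follows from (8), because $\sqrt n\,2^{-N}\le2\beta^N$. It passes from $k+1$ to $k$ by (7), because $\beta+\beta(1-\beta)\le1$.

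Suppose that $\mathbf s$ and $\mathbf t$ differ only in the last coordinate, by at most $2^{-\ell}$. Almost surely all the $\mathbf Y_i$ lie in $(0,1]^d$, and then

$$B_n(\mathbf t)-B_n(\mathbf s)=\sum_{R\in\mathcal R_{d,\ell}}\big[B_n(R\cap Q_d(\mathbf t))-B_n(R\cap Q_d(\mathbf s))\big].$$

At most two slabs contribute, so $|B_n(\mathbf t)-B_n(\mathbf s)|\le4\Delta_{d,\ell}$. The same argument applies to each coordinate, since (6) does not depend on their order. Changing one coordinate at a time and using (9), we obtain

$$\limsup_n\ \mathbb P\Big(\sup_{\|\mathbf s-\mathbf t\|_1<2^{-\ell}}|B_n(\mathbf t)-B_n(\mathbf s)|>12d\,(1-\beta)^{-d}\beta^\ell\Big)\le d\,\pi_\ell.$$

The supremum is measurable by right continuity. Both $\beta^\ell$ and $\pi_\ell$ tend to $0$ as $\ell\to\infty$. Hence, for every $\epsilon>0$,

$$\lim_{\delta\to0}\limsup_n\ \mathbb P\Big(\sup_{\|\mathbf s-\mathbf t\|_1<\delta}|B_n(\mathbf t)-B_n(\mathbf s)|>\epsilon\Big)=0. \tag{10}$$

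We conclude with the standard criterion [15, Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]: processes with bounded paths on $[0,1]^d$ that satisfy (10), and whose finite dimensional distributions converge, converge in distribution in $\ell^\infty([0,1]^d)$ to a tight limit with continuous paths. By Section 4.1.2, this limit is $\mathbb B$. Since $d_S$ is dominated by the uniform distance, the convergence also holds in $(D([0,1]^d),d_S)$. □

### 4.2. Proof of Theorem 2

Let $\eta'_r=O(r^{-a})$ be the $\eta$-dependence coefficients. We derive (1) by the smoothing argument of [7, Lemma 2.1]. The function

$$\mathbf x\mapsto\Big(1-\epsilon^{-1}\sum_j(x_j-s_j)_+\Big)_+$$

is $\epsilon^{-1}$-Lipschitz, takes values in $[0,1]$, and equals $\mathbf 1\{\mathbf x\le\mathbf s\}$ outside a set of $\mu$-measure at most $d\epsilon$.

Write $\psi=u\operatorname{Lip}f+v\operatorname{Lip}g$. Substituting these functions for the indicators changes the covariance in (1) by at most $2\psi d\epsilon$. The new covariance is at most $\psi\eta'_r/\epsilon$ in absolute value. With $\epsilon=r^{-a/2}$, we get (1) with $\eta_r=O(r^{-a/2})$. Since $a/2>2$, Theorem 1 applies.

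Thus $B_n$ converges in $\ell^\infty([0,1]^d)$ to a continuous centered Gaussian process. Like $B_n$, this limit almost surely vanishes at $(1,\dots,1)$ and wherever a coordinate is zero. Corollary 2.5 of Bücher and Volgushev [4] states that these properties, together with our assumption on the $\partial_jC$, imply $\sqrt n(C_n-C)\to\mathbb G$ in $\ell^\infty([0,1]^d)$. □
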